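# High Dimensional $r$-nets with a Logarithmic Dependence on the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

An $r$-net summarizes a data set by prototypes that are far from one another and close to every data point. We reduce the time for computing $(1+\epsilon)$-approximate $r$-nets in $\ell_1$ and $\ell_2$ from $\tilde O(dn+n^{2-\Omega(\epsilon^{1/3}/\log(1/\epsilon))})$ to $\tilde O(dn+nk^{1-\alpha})$, where $\alpha=\Omega(1/\log(1/\epsilon))$ and $k\le n$ is the size of the net produced. We also give a deterministic algorithm with time $\tilde O(d^{O(1)}n^{2-\alpha})$, and compute exact Euclidean $r$-nets in time $d^{O(1)}n^{2-\Omega(1/\log(2+d/\log n))}$. Improving $\alpha$ by more than a factor $O(\log\log(1/\epsilon))$ would yield a faster algorithm for Orthogonal Vectors. As an application, we $(2+\epsilon)$-approximate $k$-center clustering in time $\tilde O(dn+nk^{1-\alpha})$, independently of the spread.

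## 1 Introduction

Many clustering methods choose a few data points as prototypes and attach every other point to a nearby one. An *$r$-net* makes this precise. Any two prototypes are at distance at least $r$ (packing), and each data point is within distance $r$ of a prototype (covering). A *$(1+\epsilon)$-approximate $r$-net* may use covering radius $(1+\epsilon)r$.

For $n$ points in $\mathbb R^d$, the greedy algorithm finds a net with $k$ prototypes in time $O(dnk)$, which can be quadratic in $n$. Subquadratic algorithms are known in high dimension, but the amount they save in the exponent decays polynomially with $\epsilon$. We show that the decay need only be logarithmic.

### 1.1 Related Work

Eppstein, Har-Peled and Sidiropoulos [EHS15] obtained time about $n^{2-\Theta(\epsilon)}$ by locality sensitive hashing. Avarikioti, Emiris, Kavouras and Psarros [AEKP17] reached $\tilde O(dn^{2-\Theta(\sqrt\epsilon)})$, using sparsification and Valiant's algorithm [Val15]. Avarikioti, Ryser, Wang and Wattenhofer [ARWW19] applied the probabilistic polynomials of [ACW16] and obtained
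$$\tilde O\big(dn+n^{2-\Omega(\epsilon^{1/3}/\log(1/\epsilon))}\big).$$
To our knowledge this is the best published bound. For offline nearest neighbors in Hamming space, [ACW20] gives a Las Vegas algorithm with the same exponent, and a deterministic one that saves roughly $\epsilon^{1/2}$.

Savings of logarithmic order are known for Orthogonal Vectors [AWY15] and for closest pairs among *random* points [AAZ25]. Karthik and Manurangsi [KM20] derived hardness of closest pair from Orthogonal Vectors, and our lower bound adapts their reduction.

We borrow several other ideas.

- Testing many pairs at once through sums of powers of inner products comes from [Val15, KKK18].
- Recentering dense subsets comes from data-dependent hashing [AR15].
- Lemma 1 is in the spirit of Delsarte's positivity bounds [Del73]. It uses the Wigner–Yanase form [WY63], its variational description [PW75], and averaging over copies as in Stam's inequality [Sta59]. Quantum-information quantities of this kind are used to bound codes in [AG26].

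### 1.2 Our Contribution

Let $0<\epsilon\le1/2$ and $\alpha=\Omega(1/\log(1/\epsilon))$. The notation $\tilde O$ hides factors polynomial in $\log(nd)$ and $1/\epsilon$.

- **Approximate nets (Theorem 5).** In $\ell_p$, $1\le p\le2$, we compute a $(1+\epsilon)$-approximate $r$-net in time $\tilde O(dn+nk^{1-\alpha})$, where $k$ is the size of the output.
- **Deterministic and exact nets (Theorem 6).** In $\ell_1$ and $\ell_2$ we achieve deterministic time $\tilde O(d^{O(1)}n^{2-\alpha})$. In $\ell_2$ we compute exact nets, in truly subquadratic time whenever $d=O(\log n)$.
- **A lower bound (Theorem 7).** Our $\alpha$ is optimal up to a factor $O(\log\log(1/\epsilon))$, unless Orthogonal Vectors has a faster algorithm than is known. This addresses a question of [ARWW19].
- **Clustering (Theorem 8).** We $(2+\epsilon)$-approximate $k$-center in time $\tilde O(dn+nk^{1-\alpha})$.

The gain comes from using the packing property inside the algorithm. After sparsification, almost all points lie in groups that contain no close pair. We show that such a group splits into large pieces in which, after recentering, almost all inner products lie a constant *factor* below the threshold for closeness. Raising inner products to a power then exposes the close pairs.

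Input coordinates are real numbers, handled on a real RAM with the floor function. Theorem 5 also samples stable random variables and evaluates cosines. We assume that $\epsilon$ is a power of $1/2$, and we do not optimize constants. Proofs not given in the text are in the appendix.

## 2 Approximate $r$-nets

We first treat Hamming space and then reduce $\ell_p$ to it. The last two subsections contain the deterministic algorithms and the lower bound.

### 2.1 Approximate $r$-nets in Hamming Space

**Definition 1.** Let $r\le r'$. Two points are *close* if their distance is at most $r$. A set is *separated* if its pairwise distances exceed $r'$. An *$(r,r')$-net* of $X$ is a set $C\subseteq X$ of *centers* such that:

1. (packing) no two centers are close;
2. (covering) every point of $X$ is within distance $r'$ of a center.

In this subsection $X$ is a list of $n$ points of $\{0,1\}^d$, possibly with repetitions, and $r'=r+\epsilon d$.

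#### Sparsification

As in [AEKP17, ARWW19], we remove dense regions by choosing random centers.

**Theorem 1.** Let $Y\subseteq X$ and $m\ge8$. With high probability, in time $\tilde O(dnm^4)$, we can choose a separated set of centers in $Y$ and delete the points within $r'$ of them, so that the remaining set $Y'$ satisfies one of the following:

1. $|Y'|\le m^2$;
2. $Y'$ is partitioned into separated groups of size $m$ and at most $2|Y'|/m$ *loose* points.

#### Regular Pieces

Fix an integer $K$ and a gap $\delta\le1/2$ that is a power of two. Put
$$m=\lfloor K^{c_0}\rfloor,\qquad D=\lceil200\,\delta^{-2}\ln K\rceil,\qquad L=\log_2\tfrac1\delta,\qquad q=4\big\lfloor c_1(\log_2m)/L\big\rfloor .$$
Here $c_0\le1/10$ is a small absolute constant, and $c_1$ is a smaller one chosen after it.

We work with vectors in $[-1,1]^D$ under the normalized inner product $\langle x,y\rangle=\frac1D\sum_ix_iy_i$, so their norms satisfy $|x|\le1$. Their coordinates and a threshold $\tau\le1$ are dyadic rationals with $O(L)$ bits. We write $\bar B$ for the centroid of $B$. Expectations over $B$ or $B\times B$ are uniform and include the diagonal.

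**Definition 2.** A group $A$ of $m$ vectors is *admissible* if:

1. $\langle x,y\rangle\le\tau+\delta$ for distinct members $x,y$;
2. $|\bar B|^2\le\tau-\delta$ for every $B\subseteq A$ with $|B|\ge\sqrt m$.

**Definition 3.** A *regular piece* is a set $B$ of at least $\sqrt m$ vectors together with a vector $z$, such that the *level* $\theta=\tau-|z|^2$ is positive and:

1. $0\le\langle x-z,z\rangle\le\theta/10$ for all $x\in B$;
2. $\mathbb E_{x,y\in B}\langle x-z,y-z\rangle^q\le(\theta/100)^q$.

The next lemma is our main tool. Suppose that pairs are weighted by the squared entries of a positive semidefinite matrix of low rank. Then their average inner product is far below the permitted maximum, unless a large subset has a common direction.

**Lemma 1.** Let $t\ge1$ be an integer, $\beta=t^{-4}$ and $0<\theta\le1$. Let $(u_x)_{x\in B}$ be vectors of norm at most $1$ with $\langle u_x,u_y\rangle\le2\theta$ for $x\ne y$. Let $\Gamma$ be a positive semidefinite matrix on $B$ with positive diagonal and rank at most $R$. Suppose that $G(x,y)=\Gamma(x,y)^2$ satisfies
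$$\sum_{x,y}G(x,y)=1,\qquad |B|^2\sum_{x,y}G(x,y)^2\le\Xi,\qquad |B|\ge\Xi R^{2t}/\theta^2 .$$
Put $\zeta=(\beta\theta/3)^6/\Xi^3$. Then at least one of the following holds:

1. $\sum_{x,y}G(x,y)\langle u_x,u_y\rangle\le12\theta/\sqrt t$;
2. some $E\subseteq B$ has $|E|\ge\zeta|B|$ and $|\mathbb E_{x\in E}u_x|\ge\beta\sqrt\theta$.

If the data are rational (for $\Gamma$, up to a scalar factor), a deterministic polynomial-time algorithm either returns such a set $E$ or correctly asserts the first alternative.

Each occurrence of the second alternative will lower the level by a constant factor. This can happen only $O(L)$ times, which gives the following decomposition.

**Theorem 2.** Suppose $q\ge L$. An admissible group can be partitioned into regular pieces and fewer than $m^{3/4}$ leftover vectors. This takes deterministic time $m^{O(1)}$, with an exponent independent of $c_0$ and $c_1$. Moreover, $\binom{D+q}{q}\le m$, and each $z$ has rational coordinates of $O(\log m)$ bits.

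We choose $c_0$ so that this running time is $O(\sqrt K)$.

#### Moment Matrix

The distance matrix of [ARWW19] is replaced by a matrix of power sums over blocks of vectors. We evaluate it by rectangular matrix multiplication.

**Lemma 2 ([Cop82]).** An $N\times N^{0.17}$ matrix and an $N^{0.17}\times N$ matrix, with integer entries of $\operatorname{polylog}N$ bits, can be multiplied in time $N^2\operatorname{polylog}N$.

**Theorem 3.** Given at most $2K$ vectors partitioned into admissible groups, we can list all pairs with $\langle x,y\rangle\ge\tau$ in deterministic time $K^{2-\Omega(1/L)}\operatorname{poly}(1/\delta,\log K)$.

*Proof.* If $q<L$, then $K^{1/L}\le\operatorname{poly}(1/\delta)$ and we test all pairs. Otherwise apply Theorem 2 to each group. Test the $O(K^2m^{-1/4})$ pairs that involve a leftover vector directly.

Consider two regular pieces $(B,z)$ and $(B',z')$, possibly equal, with levels $\theta$ and $\theta'$. Put
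$$b=\langle z,z'\rangle,\qquad Q=\tau-b=\tfrac12\big(\theta+\theta'+|z-z'|^2\big)>0 .$$
For $x\in B$ and $y\in B'$, write $u=x-z$ and $v=y-z'$. Then
$$\langle x,y\rangle-b=\langle u,v\rangle+\langle u,z'-z\rangle+\langle v,z-z'\rangle+\big(\langle u,z\rangle+\langle v,z'\rangle\big).$$
We bound the $L^q$ norms of the four terms on $B\times B'$. Note that $q$ is even.

Regularity says that $|\mathbb E\,u^{\otimes q}|^2\le(\theta/100)^q$, and likewise for $v$. Apply Cauchy–Schwarz to these tensors. The first term has norm at most $\sqrt{\theta\theta'}/100\le Q/100$. The second has norm at most $|z-z'|\sqrt\theta/10\le Q/10$, and the third is also at most $Q/10$. The last term lies between $0$ and $(\theta+\theta')/10\le Q/5$. Hence
$$\mathbb E_{x\in B,\,y\in B'}\big(\langle x,y\rangle-b\big)^q\le(Q/2)^q. \tag{1}$$

Cut every piece into blocks of size at most $s=2^{q/4}\le\sqrt m$, using $O(K/s)$ blocks in total. *Flag* blocks $S\subseteq B$ and $S'\subseteq B'$ if
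$$\sum_{x\in S,\,y\in S'}\big(\langle x,y\rangle-b\big)^q\ge Q^q .$$
All terms are nonnegative, and a pair with $\langle x,y\rangle\ge\tau$ contributes at least $Q^q$. So every required pair lies in a flagged pair of blocks. By (1), at most $4K^22^{-q}$ pairs of blocks are flagged. Searching them takes $O(K^22^{-q/2})$ inner products.

By the binomial theorem, the flags are determined by the sums $\sum_{x\in S,y\in S'}\langle x,y\rangle^j$ for $0\le j\le q$. Expand $\langle x,y\rangle^j$ into at most $\binom{D+q}q\le m$ monomials. For each $j$, the sums for all pairs of blocks then form the product of an $O(K/s)\times m$ matrix and an $m\times O(K/s)$ matrix. After clearing denominators, the entries have $\operatorname{polylog}K$ bits. Lemma 2 computes the products in time $K^22^{-q/2}\operatorname{polylog}K$.

Finally, $2^{q/2}=K^{\Omega(1/L)}$. The decompositions and the construction of the matrices cost $O(K^{1.6})$. ∎

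#### Building a Net

We draw a sample of groups, choose centers from it, and delete the points they cover. The sample size doubles only when many centers have been found.

**Theorem 4.** For $X\subset\{0,1\}^d$ and $0\le r\le d$, an $(r,r+\epsilon d)$-net can be computed with high probability in time $\tilde O(dnk^{1-\alpha})$. Here $k$ is the size of the output and $\alpha=\Omega(1/\log(1/\epsilon))$.

*Proof.* Put $\delta=\epsilon/2$. Let $\tau$ be a multiple of $\delta/2$ in $[1-2r/d-\delta,\;1-2r/d-\delta/2]$.

*Listing close pairs.* Suppose that $\sqrt m\ge4/\delta$ and that at most $2K$ points are given in separated groups of size $m$. Write the bits as $\pm1$ and sample $D$ coordinates independently. By Hoeffding's inequality, with probability at least $1/2$ every inner product is within $\delta/4$ of $1-2\|x-y\|_1/d$.

In that event, close pairs have inner product at least $\tau$, and distinct members of a group have inner product at most $\tau-2\delta$. A subset $B$ of a group with $|B|\ge\sqrt m$ then has $|\bar B|^2\le\tau-2\delta+4/|B|\le\tau-\delta$. So the groups are admissible.

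Run Theorem 3, stop it if it exceeds its time bound, and check the true distance of each listed pair. After $O(\log n)$ independent runs, all close pairs have been found with high probability. The time is $\tilde O(dK^{2-\alpha})$.

*The algorithm.* We maintain a set $Y$, initially $X$. No point of $Y$ is close to a center, and every point outside $Y$ is within $r'$ of a center. Start with $K=K_0=\tilde O(1)$, large enough that $\sqrt m\ge4/\delta$ and that $K/m$ is a large multiple of $\log n$. Repeat the following round.

1. Apply Theorem 1 to $Y$. If at most $m^2$ points remain, finish greedily.
2. Draw $\lfloor K/m\rfloor$ of the separated groups uniformly, with replacement. List all close pairs between the drawn points and $Y$. Use brute force for the loose points. Handle the other points as above, in batches of $\lfloor K/m\rfloor$ groups.
3. Process the drawn groups in order. Make every member of the current group that is still in $Y$ a center. Delete these centers, and all points close to them, from $Y$.
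4. If step 3 created at least $K/8$ centers, double $K$.

Since groups are separated, the invariant is preserved and the output is a net.

*Running time.* While at least half of the grouped points remain in $Y$, each draw creates at least $m/2$ centers in expectation, and at most $m$. Apply Azuma's inequality. Except with probability $e^{-\Omega(K/m)}$, step 3 either creates $K/8$ centers or deletes half of the grouped points.

Thus every round doubles $K$ or shrinks $Y$ by a constant factor. Since $K\le\max(K_0,16k)$ throughout, there are $O(\log n)$ rounds. Each costs
$$\tilde O\big(dnm^4+dnK/m+d(1+n/K)K^{2-\alpha}\big)=\tilde O(dnk^{1-\alpha}),$$
after decreasing the constant in $\alpha$ if necessary. ∎

### 2.2 Approximate $r$-nets in Euclidean Space

The $\ell_1$ and $\ell_2$ cases follow from one embedding, based on random Fourier features [RR07].

**Theorem 5.** Let $1\le p\le2$. For $n$ points in $\mathbb R^d$ with the $\ell_p$ norm and any $r>0$, a $(1+\epsilon)$-approximate $r$-net can be computed with high probability in time
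$$\tilde O\big(dn+nk^{1-\alpha}\big),\qquad\alpha=\Omega\big(1/\log(1/\epsilon)\big),$$
where $k\le n$ is the size of the output.

*Proof.* Scale so that $r=1$. Let $w$ have independent symmetric $p$-stable coordinates, normalized so that $\mathbb E\cos\langle w,v\rangle=e^{-\|v\|_p^p}$ for the usual dot product. Let $b$ be uniform in $[0,2\pi)$. Given $w$ and $b$, assign to each point $x$ an independent bit that is $1$ with probability $(1+\cos(\langle w,x\rangle+b))/2$.

The bits of two distinct points differ with probability
$$\tfrac12-\tfrac14e^{-\|x-y\|_p^p}.$$
This increases with the distance, and it grows by at least $\epsilon/22$ between distances $1$ and $1+\epsilon$.

Take $d'=O(\epsilon^{-2}\log n)$ independent bits per point, in time $\tilde O(dn)$. With high probability, all relative Hamming distances are within $\epsilon/128$ of their expectations. Apply Theorem 4 with radius $(\frac12-\frac1{4e}+\frac\epsilon{128})d'$ and additive error $\epsilon d'/128$.

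Points at distance at most $1$ are close in the image, which gives packing. Points at distance more than $1+\epsilon$ are beyond the covering radius in the image, which gives covering. ∎

### 2.3 Deterministic and Exact $r$-nets

Theorem 3 is deterministic. It also permits inner products within a group to exceed the threshold slightly. The first fact lets us remove the randomness, and the second lets us remove the error.

**Definition 4.** An *$(\ell,\delta,M)$-sketch* for radii $r\le r'$ consists of a map $\varphi:X\to[-1,1]^\ell$ and a number $\tau_0\le1$, with dyadic values of $O(\log(1/\delta))$ bits. The similarity $\kappa(x,y)=\frac1\ell\sum_i\varphi_i(x)\varphi_i(y)$ must satisfy:

1. $\kappa(x,y)\ge\tau_0$ for close pairs;
2. $\kappa(x,y)\le\tau_0+\delta/2$ for pairs at distance more than $r'$;
3. $\mathbb E_{x,y\in B}\,\kappa(x,y)\le\tau_0-2\delta$ for every separated set $B$ with $|B|\ge M$.

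**Lemma 3.** Suppose that distances can be compared with $r$ and $r'$ in time $T$. Given a sketch with $M\le\operatorname{poly}(1/\delta)\,n^{c_0/4}$, an $(r,r')$-net can be computed in deterministic time
$$T\cdot\operatorname{poly}(\ell,1/\delta,\log n)\cdot n^{2-\Omega(1/\log(1/\delta))}.$$

For exact nets, the third condition holds because a large packing cannot be almost equilateral.

**Lemma 4.** Let $0<\gamma\le1/200$, and let $B\subset\mathbb R^d$ have pairwise Euclidean distances at least $1$. If less than a $\gamma$ fraction of $B\times B$ has distance more than $1+\gamma$, then $|B|=O(\gamma^{-2}e^{336\gamma d})$.

**Theorem 6.** For $n$ points in $\mathbb R^d$ and $r>0$, deterministic algorithms compute:

1. a $(1+\epsilon)$-approximate $r$-net in $\ell_1$ or $\ell_2$, in time $\tilde O(d^{O(1)}n^{2-\Omega(1/\log(1/\epsilon))})$;
2. an exact $r$-net in $\ell_2$, in time $d^{O(1)}n^{2-\Omega(1/\log(2+d/\log n))}\operatorname{polylog}n$.

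### 2.4 A Lower Bound

The Orthogonal Vectors problem (OV) asks whether two lists of $n$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one from each list. The best known time is $n^{2-1/O(\log(d/\log n))}$ [AWY15]. The recent algorithms for 3SUM and APSP do not improve it [AV26]. The OV hypothesis excludes time $O(n^{2-a})$, for one constant $a>0$, in all dimensions $d=O(\log n)$.

**Theorem 7.** Suppose that $(1+\epsilon)$-approximate $r$-nets in $\ell_1$ or $\ell_2$ can be computed with bounded error in time $\tilde O(d^{O(1)}n^{2-\alpha(\epsilon)})$.

1. If $\alpha(\epsilon)$ is bounded below by a positive constant, the OV hypothesis is false.
2. If $\alpha(\epsilon)=\omega\big(\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\big)$, then OV in dimension $d=\lceil2^{(\log n)^{1/3}}\rceil$ can be solved in time $n^{2-\omega(\log\log d/\log d)}$.

The theorem concerns algorithms whose overhead is polynomial in $1/\epsilon$, as in Theorems 5 and 6 and in [ARWW19].

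## 3 Applications

### 3.1 $k$-center

The $k$-center problem asks for $k$ data points that cover $X$ with the smallest radius, denoted $\mathrm{OPT}$. The algorithms of [ARWW19] give ratio $4+\epsilon$, or ratio $2+\epsilon$ with a dependence on the spread. We combine Theorem 5 with the threshold method of [HS86].

**Theorem 8.** In $\ell_p$, $1\le p\le2$, a $(2+\epsilon)$-approximate $k$-center clustering can be computed with high probability in time $\tilde O(dn+nk^{1-\Omega(1/\log(1/\epsilon))})$.

*Proof.* Assume that there are more than $k$ distinct points. Take dot products with a standard Gaussian vector. With probability $1-O(n^{-2})$, every Euclidean distance changes by a factor in $[n^{-4},n]$.

Let $g$ be the $k$th largest gap between consecutive projections. Some $k+1$ points have projections pairwise at least $g$ apart. Cutting at the $k-1$ largest gaps leaves $k$ intervals of length at most $ng$. Hence
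$$g/(2n)\le\mathrm{OPT}\le\sqrt d\,n^5g .$$

Try $O(\epsilon^{-1}\log(nd))$ radii $r$, in geometric progression with ratio $1+\epsilon$, across the resulting range for $2\,\mathrm{OPT}$. For each, run Theorem 5 and abort as soon as it has more than $k$ centers. The parameter $K$ of Theorem 4 stays below $\max(K_0,16k)$, so the time bound holds.

Centers are more than $r$ apart, so a run with $r\ge2\,\mathrm{OPT}$ does not abort. The smallest successful radius therefore gives a cover of radius at most $2(1+\epsilon)^2\mathrm{OPT}$. Rescale $\epsilon$. ∎

## 4 Conclusion & Future Work

The saving in the exponent for $r$-nets now lies between $1/\log(1/\epsilon)$ and $\log\log(1/\epsilon)/\log(1/\epsilon)$, the upper limit being conditional on the current bounds for OV. Closing this gap is open. So is the question whether a constant saving is possible with a larger overhead in $1/\epsilon$.

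Theorem 3 needs separated groups on both sides of a comparison. It therefore does not answer arbitrary nearest neighbor queries, and we claim no improvement for greedy permutations or for the full Net & Prune framework.

## References

- [AAZ25] J. Alman, A. Andoni, H. Zhang. Faster algorithms for average-case orthogonal vectors and closest pair problems. ITCS 2025.
- [ACW16] J. Alman, T. Chan, R. Williams. Polynomial representations of threshold functions and algorithmic applications. FOCS 2016.
- [ACW20] J. Alman, T. Chan, R. Williams. Faster deterministic and Las Vegas algorithms for offline approximate nearest neighbors in high dimensions. SODA 2020.
- [AEKP17] G. Avarikioti, I. Emiris, L. Kavouras, I. Psarros. High-dimensional approximate $r$-nets. SODA 2017.
- [AG26] O. Alrabiah, V. Guruswami. Binary code rate bounds via classical–quantum channels. Preprint, 2026.
- [AGHP92] N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. Random Struct. Algorithms, 1992.
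- [Ahl17] T. Ahle. Optimal Las Vegas locality sensitive data structures. FOCS 2017.
- [AR15] A. Andoni, I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. STOC 2015.
- [ARWW19] G. Avarikioti, A. Ryser, Y. Wang, R. Wattenhofer. High dimensional clustering with $r$-nets. AAAI 2019; arXiv:1811.02288.
- [AV26] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
- [AWY15] A. Abboud, R. Williams, H. Yu. More applications of the polynomial method to algorithm design. SODA 2015.
- [Cop82] D. Coppersmith. Rapid multiplication of rectangular matrices. SIAM J. Comput., 1982.
- [Del73] P. Delsarte. An algebraic approach to the association schemes of coding theory. Philips Res. Rep. Suppl., 1973.
- [EHS15] D. Eppstein, S. Har-Peled, A. Sidiropoulos. Approximate greedy clustering and distance selection for graph metrics. arXiv:1507.01555.
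- [HS86] D. Hochbaum, D. Shmoys. A unified approach to approximation algorithms for bottleneck problems. J. ACM, 1986.
- [KKK18] M. Karppa, P. Kaski, J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. ACM Trans. Algorithms, 2018.
- [KM20] Karthik C. S., P. Manurangsi. On closest pair in Euclidean metric: monochromatic is as hard as bichromatic. Combinatorica, 2020.
- [PW75] W. Pusz, S. Woronowicz. Functional calculus for sesquilinear forms and the purification map. Rep. Math. Phys., 1975.
- [RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.
- [Sta59] A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Inform. Control, 1959.
- [Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. J. ACM, 2015.
- [WY63] E. Wigner, M. Yanase. Information contents of distributions. PNAS, 1963.

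## A Proof of Theorem 1

While $|Y|>m^2$, split $Y$ randomly into groups of size $m$ and a remainder of fewer than $m$ points. If at most a $1/m$ fraction of the groups fail to be separated, stop. The failing groups and the remainder then supply at most $2|Y|/m$ loose points. Otherwise make a uniformly random point a center, delete all points within $r'$ of it, and repeat. An iteration costs $O(dnm)$.

Let $\nu$ be the fraction of pairs of distinct members of $Y$ at distance at most $r'$. If $\nu\le m^{-3}$, each group fails with probability at most $1/(2m)$, so we stop with probability at least $1/2$. If $\nu>m^{-3}$, a random center deletes at least $\nu|Y|$ points in expectation.

Count $|Y|$ as zero once we have stopped. In both cases its expectation shrinks by a factor $1-m^{-3}$. So $O(m^3\log n)$ iterations suffice with high probability. ∎

## B Proof of Lemma 1

Let $\rho$ be a positive semidefinite matrix on $B$ with trace $1$. Denote its positive eigenvalues by $\lambda_i$ and the corresponding orthonormal eigenvectors by $\phi_i$. Put $U_{ij}=\sum_x\phi_i(x)\phi_j(x)u_x$, and for $\sigma>0$ define
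$$\mathcal A(\rho)=\sum_{x,y}\rho^{1/2}(x,y)^2\langle u_x,u_y\rangle=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,|U_{ij}|^2,\qquad H_\sigma(\rho)=\sum_{i,j}\frac{\lambda_i\lambda_j}{\lambda_j+\sigma\lambda_i}|U_{ij}|^2 .$$
We have $\int_0^\infty\frac{ab}{b+\sigma a}\sigma^{-1/2}\,d\sigma=\pi\sqrt{ab}$ and $H_{1/\sigma}=\sigma H_\sigma$. Therefore
$$\mathcal A(\rho)=\frac2\pi\int_0^1H_\sigma(\rho)\,\sigma^{-1/2}\,d\sigma . \tag{2}$$
Also $H_1\le\mathcal A/2$, and $H_\sigma\le H_1/\sigma$ for $\sigma\le1$.

From now on, let $\rho$ be the matrix square of $\Gamma$. We must bound $\mathcal A(\rho)$. Put $\mu_x=\rho(x,x)=\sum_yG(x,y)>0$. By Cauchy–Schwarz,
$$\mu(E)\le\sqrt{\Xi|E|/|B|}\qquad\text{for all }E\subseteq B. \tag{3}$$
Write $\rho(x,y)=\sqrt{\mu_x\mu_y}\,\langle\psi_x,\psi_y\rangle$ with unit vectors $\psi_x\in\mathbb R^R$. Let $\rho_t$ be the matrix obtained by replacing each $\psi_x$ with $\psi_x^{\otimes t}$. It has the same diagonal as $\rho$, and rank at most $R^t$.

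**Step 1: a bound from the packing condition.** The numbers $\rho_t^{1/2}(x,y)^2$ sum to $1$. So the off-diagonal terms contribute at most $2\theta$ to $\mathcal A(\rho_t)$.

Let $\Pi$ be the orthogonal projection onto the range of $\rho_t$. Cauchy–Schwarz gives $\rho_t^{1/2}(x,x)^2\le\mu_x\Pi(x,x)$. By (3), the diagonal contributes at most $R^t\sqrt{\Xi/|B|}\le\theta$. The same argument applies to $\rho$, so
$$\mathcal A(\rho)\le3\theta,\qquad\mathcal A(\rho_t)\le3\theta. \tag{4}$$

**Step 2: a variational formula.** Let $a$ index orthonormal coordinates of the vectors $u_x$. For real $R\times R$ matrices $Z_a$, define $f_x=(\psi_x^{\mathsf T}Z_a\psi_x)_a$ and
$$I=\sum_x\mu_x\langle u_x,f_x\rangle,\qquad\Phi=\sum_x\mu_x|f_x|^2,$$
$$P=\sum_{x,a}\mu_x|Z_a\psi_x|^2,\qquad P'=\sum_{x,a}\mu_x|Z_a^{\mathsf T}\psi_x|^2 .$$
Note that $\Phi\le P$.

By the singular value decomposition, there is an orthonormal basis in which $\sqrt{\mu_x}\,\psi_x$ has coordinates $\sqrt{\lambda_i}\,\phi_i(x)$, padded with zeros. In this basis,
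$$2I-P-\sigma P'=\sum_{a,i,j}\Big(2\sqrt{\lambda_i\lambda_j}\,(U_{ij})_a(Z_a)_{ij}-(\lambda_j+\sigma\lambda_i)(Z_a)_{ij}^2\Big).$$
The maximum over $Z$ is $H_\sigma(\rho)$. It is attained at $(Z_a)_{ij}=\sqrt{\lambda_i\lambda_j}\,(U_{ij})_a/(\lambda_j+\sigma\lambda_i)$, where $I=P+\sigma P'=H_\sigma(\rho)$. By rescaling, every $Z$ satisfies $I^2\le H_\sigma(\rho)(P+\sigma P')$. The same statements hold for $\rho_t$, with the vectors $\psi_x^{\otimes t}$.

**Step 3: comparison with $t$ copies.** Take the maximizer $Z$ for $H_\sigma(\rho)$. Let $\bar Z_a$ be the average of the $t$ operators that apply $Z_a$ to one tensor factor. On the vectors $\psi_x^{\otimes t}$, these matrices have the same $f_x$ and $I$, and
$$\bar P=P/t+(1-1/t)\Phi\le P,\qquad\bar P'=P'/t+(1-1/t)\Phi .$$
For $\sigma\le1/t$, this gives $\bar P+t\sigma\bar P'\le P+\sigma P'+\Phi\le2H_\sigma(\rho)$. By Step 2,
$$H_\sigma(\rho)\le2H_{t\sigma}(\rho_t).$$

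Now let $\sigma=1$, and let $\Phi$ refer to this maximizer. Then $\bar P+\bar P'\le H_1(\rho)/t+2\Phi$. Since $H_1(\rho_t)\le3\theta/2$ by (4),
$$H_1(\rho)^2\le\tfrac{3\theta}2\big(H_1(\rho)/t+2\Phi\big),\qquad\text{so}\qquad H_1(\rho)\le\tfrac{3\theta}{2t}+\sqrt{3\theta\Phi}.$$
Split the integral (2) at $1/t$, and use $H_\sigma\le H_1/\sigma$ on the upper part. We obtain
$$\mathcal A(\rho)\le\frac{2\mathcal A(\rho_t)}{\sqrt t}+2\sqrt t\,H_1(\rho)\le\frac{9\theta}{\sqrt t}+2\sqrt{3t\theta\Phi}. \tag{5}$$

**Step 4: a Markov chain.** It remains to bound $\Phi$. Define
$$J(x,y)=\sum_{i,j}\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}\phi_i(x)\phi_j(x)\phi_i(y)\phi_j(y)=2\int_0^\infty\big((\rho e^{-v\rho})(x,y)\big)^2\,dv .$$
The integral shows that $J$ has nonnegative entries, and the sum shows that its row sums are $\mu_x$. The matrix $G$ has the same expansion with coefficients $\sqrt{\lambda_i\lambda_j}$. The harmonic mean is at most the geometric mean, so $0\preceq J\preceq G$.

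Thus $W(x,y)=J(x,y)/\mu_x$ is a reversible Markov chain with stationary distribution $\mu$ and spectrum in $[0,1]$. Put
$$g=Wu,\qquad w_j=\sum_x\mu_x\langle u_x,(W^ju)_x\rangle .$$
Substituting the maximizer from Step 2 gives $f=g/2$, so $\Phi=w_2/4$. The spectral theorem, $J\preceq G$ and (4) give
$$w_2\le w_1\le3\theta,\qquad w_2^2\le w_1w_3,\qquad w_3\le\sum_{x,y}G(x,y)\langle g_x,g_y\rangle. \tag{6}$$

**Step 5: finding a common direction.** For each $x$, let
$$E_x=\{y:\langle g_x,u_y\rangle>\beta\sqrt\theta\,|g_x|\}.$$
If some $E_x$ has at least $\zeta|B|$ elements, it satisfies the second alternative. Suppose that none does, and put $\eta=\beta\theta/3$.

Draw $(x,y)$ from $G$, and then draw $y'$ from $W(y,\cdot)$. The event $\mu_y<\eta/|B|$ has probability at most $\eta$. So does the event $G(x,y)>\Xi/(\eta|B|^2)$. Outside these events, $G(x,y)\le\Xi\mu_y/(\eta^2|B|)$. By stationarity and (3),
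$$\Pr[y'\in E_x]\le2\eta+\frac{\Xi}{\eta^2|B|}\sum_x\mu(E_x)\le2\eta+\frac{\Xi}{\eta^2}\sqrt{\Xi\zeta}=3\eta .$$
The last sum in (6) equals $\mathbb E\langle g_x,u_{y'}\rangle$, and $|g_x|\le1$. Hence
$$w_3\le\beta\sqrt{\theta w_2}+3\eta\le3\beta\theta .$$
By (6), $w_2\le3\theta/t^2$. Substituting $\Phi=w_2/4$ in (5) gives $\mathcal A(\rho)\le12\theta/\sqrt t$.

**The algorithm.** It suffices to compute $g$ and inspect the sets $E_x$. For each coordinate $a$, the matrix
$$M_a=\sum_{i,j}\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}(U_{ij})_a\,\phi_i\phi_j^{\mathsf T}$$
has diagonal entries $\mu_x(g_x)_a$. It is the unique matrix of the form $\rho Y\rho$ that satisfies
$$\rho M_a+M_a\rho=2\rho\operatorname{diag}\big((u_x)_a\big)\rho .$$
This is a linear system in $Y$, and we may use the given rational coordinates for it. Gaussian elimination solves it in polynomial time. ∎

## C Proof of Theorem 2

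Put $t=7200^2$, $\beta=t^{-4}$, $N=300q$, $\Xi=4^{2N+1}$ and $R=\binom{D+N}N$.

Since $q\ge L\ge1$, we have $2c_1\log_2m\le qL\le4c_1\log_2m$. Hence $D/N=O(\delta^{-2}L/(c_0c_1))$. Using $R\le(e(D+N)/N)^N$, we get
$$\log(R\,2^{NL})=O\Big(c_1\log\frac1{c_0c_1}\Big)\log m .$$
By choosing $c_1$ small, we may assume that any fixed power of $R\,2^{NL}$ is at most $m^{1/4}$. In particular,
$$\Xi R^{2t}/\delta^2\le\sqrt m,\qquad(2/\delta)^{2N+1}\le\sqrt m,\qquad\tbinom{D+q}q\le m. \tag{7}$$

It suffices to extract one regular piece from any subset of at least $m^{3/4}$ vectors of the group. Start with this subset as $B$ and with $z=0$. We maintain
$$\langle x-z,z\rangle\ge0\qquad\text{for all }x\in B .$$
We check at the end that all sets considered have at least $\sqrt m$ elements.

The invariant gives $|\bar B|\ge|z|$. By admissibility, $\theta=\tau-|z|^2$ lies in $[\delta,1]$. The vectors $u_x=x-z$ have norm at most $1$, and for distinct $x,y\in B$,
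$$\langle u_x,u_y\rangle\le\langle x,y\rangle-|z|^2\le\theta+\delta\le2\theta .$$

**One step.** We either output a piece or find $E\subseteq B$ with
$$|E|\ge\zeta|B|/2,\qquad|\bar E|^2\ge|z|^2+\beta^2\theta, \tag{8}$$
where $\zeta$ is as in Lemma 1. We use the identity $|\bar E|^2=|z|^2+2\langle\bar E-z,z\rangle+|\bar E-z|^2$, whose middle term is nonnegative.

Let $B'=\{x\in B:\langle u_x,z\rangle\le\theta/10\}$. If $|B'|<|B|/2$, then $E=B\setminus B'$ satisfies (8).

Otherwise, take expectations over $B'\times B'$ and define
$$M_i=\mathbb E\langle u_x,u_y\rangle^i,\qquad F_j=\mathbb E\big(1+\langle u_x,u_y\rangle/\theta\big)^j=\sum_i\tbinom ji\theta^{-i}M_i .$$
Each $M_i=|\mathbb E\,u_x^{\otimes i}|^2$ is nonnegative. So the sequence $F_j$ is nondecreasing and convex, with $F_0=1$. Separating the diagonal in an odd moment and using (7),
$$F_{2N}\le F_{2N+1}\le3^{2N+1}+(2/\delta)^{2N+1}/|B'|\le\Xi .$$

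For each even $j$ with $2\le j\le N$, apply Lemma 1 on $B'$ with
$$\Gamma(x,y)=\frac{(1+\langle u_x,u_y\rangle/\theta)^{j/2}}{|B'|\sqrt{F_j}} .$$
This matrix is positive semidefinite, and it has positive diagonal and rank at most $R$. Also $\sum G=1$ and $|B'|^2\sum G^2=F_{2j}/F_j^2\le\Xi$. The size condition follows from (7).

If some application returns a set $E$, then (8) holds. If none does, then for all these $j$,
$$\theta\,\frac{F_{j+1}-F_j}{F_j}=\sum_{x,y}G(x,y)\langle u_x,u_y\rangle\le\frac\theta{600}.$$
Convexity gives $F_j-F_{j-2}\le2(F_{j+1}-F_j)\le F_j/300$. Hence $F_N\le(1-1/300)^{-N/2}\le e^q$, and
$$M_q\le\theta^qF_N\Big/\tbinom Nq\le(e\theta/300)^q\le(\theta/100)^q .$$
So $(B',z)$ is a regular piece, and we output it.

**Recentering.** Given $E$ as in (8), put $\xi=\beta^2\delta/4$ and
$$z^+=(1-\xi)\bar E,\qquad B^+=\{x\in E:\langle x,\bar E\rangle\ge(1-\xi)|\bar E|^2\}.$$
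The pair $(B^+,z^+)$ satisfies the invariant. Since $|z^+|^2\ge|\bar E|^2-2\xi$, its level is at most $(1-\beta^2/2)\theta$.

On $E$, the quantity $\langle x,\bar E\rangle$ is at most $1$ and has mean $|\bar E|^2$. Hence
$$|B^+|/|E|\ge\xi|\bar E|^2\ge\beta^4\delta^2/4 .$$
As $N\ge L$, a step retains a $2^{-O(N)}$ fraction of $B$.

The first $O(L)$ steps therefore retain a fraction $2^{-O(NL)}\ge m^{-1/4}$, so all sets in these steps have at least $\sqrt m$ elements. Their levels are consequently at least $\delta$. Each step lowers the level by a constant factor, so a piece is output within $O(L)$ steps.

Each $z$ is a scaled centroid of input vectors and has coordinates of $O(\log m)$ bits. Since $D$, $N$ and $1/\delta$ are at most $m$, the total time is a fixed polynomial in $m$. ∎

## D Proof of Lemma 3

Use Theorem 3 with $K=n$. We may assume that $\ell\le n$ and $M\le\sqrt m$. Otherwise $n\le\operatorname{poly}(\ell/\delta)$ and the greedy algorithm suffices.

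**Forming groups.** While at least $m^2$ points are neither grouped nor deleted, take $m^2$ of them and greedily select a separated subset. If it reaches size $m$, make it a group.

Otherwise, some selected point is within $r'$ of at least $m$ of these points. Make it a center, and mark all points of $X$ within $r'$ of it as deleted. Marked points stay in their groups.

Each outcome occurs at most $n/m$ times, so the total time is $O(T(nm^2+n^2/m))$. Find the close pairs involving the fewer than $m^2$ remaining ungrouped points by brute force.

**Choosing coordinates.** As in [Ahl17], we use a family of samples that covers all coordinates equally. For $i_1,\dots,i_D\in\mathbb Z_\ell$ and a shift $h\in\mathbb Z_\ell$, put
$$\kappa_h(x,y)=\frac1D\sum_{j=1}^D\varphi_{i_j+h}(x)\,\varphi_{i_j+h}(y).$$
We want $\kappa_h(x,y)\le\kappa(x,y)+\delta/4$ for all $h$ and all $x,y$ in a common group, including $x=y$.

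There are at most $nm\ell\le n^3$ constraints. For random indices, Hoeffding's bound on each failure probability is $e^{-D\delta^2/32}\le n^{-6}$. The method of conditional expectations, applied to the sum of the exponential moments in this bound, finds suitable indices in time $nm\operatorname{poly}(\ell,D)$.

**Listing.** Put $\tau=\tau_0-\delta/4$. By conditions 2 and 3 of the sketch, all groups are admissible for every shift. The average of $\kappa_h(x,y)$ over $h$ is exactly $\kappa(x,y)$. So every close pair has $\kappa_h(x,y)\ge\tau$ for some $h$.

Run Theorem 3 for each shift and check the listed distances. We now know all close pairs among the undeleted points, and we complete the net greedily. ∎

## E Proof of Lemma 4

Some point has at least $(1-\gamma)|B|$ points within distance $1+\gamma$. Call this set $B_1$. Its diameter is at most $3$, and at most a $2\gamma$ fraction of its pairs have distance more than $1+\gamma$. Its mean squared distance is thus at most $1+21\gamma$, and the mean of $|x-\bar B_1|^2$ is half of the mean squared distance.

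Put $\sigma=42\gamma\le1/4$. By Markov's inequality, at least $\gamma|B_1|$ points satisfy $|x-\bar B_1|^2\le(1+\sigma)/2$. Lift them to the upper hemisphere of this squared radius in $\mathbb R^{d+1}$. Distances do not decrease. After scaling, we have unit vectors with pairwise inner products at most $\sigma$.

We finish with the standard cap argument for spherical codes. Let $g$ be a standard Gaussian vector. If $j$ of the unit vectors satisfy $\langle x,g\rangle\ge\sqrt{2\sigma}\,|g|$, the squared norm of their sum gives $2\sigma j^2\le j+\sigma j^2$. Hence $j\le1/\sigma$.

A fixed $x$ satisfies this inequality whenever $\langle x,g\rangle\ge\sqrt{8\sigma d}$ and the component of $g$ orthogonal to $x$ has squared norm at most $2d$. This has probability $\Omega(e^{-8\sigma d})$. So there are $O(e^{8\sigma d}/\sigma)$ vectors, and the bound follows. ∎

## F Proof of Theorem 6

Scale so that $r=1$. We construct sketches and apply Lemma 3. We use the explicit codes of [AGHP92]: for any $j$ and $\xi>0$, one can construct $j$ sign vectors of length $\operatorname{poly}(\log j,1/\xi)$ whose pairwise normalized inner products have absolute value at most $\xi$.

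**The $\ell_1$ case.** Put $\eta=\epsilon/16$ and choose a prime $P=\Theta(d/\eta^2)$ with $P\ge d/\eta^2$. For $(h,h')\in\mathbb F_P^2$, the shifts $b_a=((h+h'a)\bmod P)/P$, $1\le a\le d$, are pairwise independent. Assign $x$ to the cell $(\lfloor\eta x_a+b_a\rfloor)_a$.

Give the nonempty cells distinct codewords, with $\xi=\eta^2$. Let $\varphi(x)$ concatenate the codewords of $x$ over all $(h,h')$. Then $\kappa(x,y)$ is within $\eta^2$ of the probability that $x$ and $y$ share a cell.

The expected number $\nu$ of coordinates in which their cells differ is within $\eta^2$ of $\sum_a\min(1,\eta|x_a-y_a|)$. By the union bound and the second moment method, the cells differ with probability between $\nu/(1+\nu)$ and $\nu$.

Close pairs have $\nu\le\eta+\eta^2$, so $\kappa\ge\tau_0:=1-\eta-2\eta^2$. Pairs at distance more than $1+\epsilon$ have $\nu\ge\eta+15\eta^2$, so $\kappa\le\tau_0-8\eta^2$. This is a sketch with $\delta=\eta^2$ and $M=1/\delta$.

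**The $\ell_2$ case.** Let $\eta$ be a small power of two and let $\Lambda(v)=\max(0,1-|v|)$. Let $w$ range over a four-wise independent family of $O(d^2)$ sign vectors, and let $b$ range over the multiples of $\eta^3$ in $[0,1)$. Define
$$\varphi_{w,b,i}(x)=\sum_{j\in\mathbb Z}\chi_i(j)\,\Lambda(\eta\,w\cdot x+b-j).$$
For each $w$, at most $3n$ integers $j$ occur. They receive distinct codewords $\chi(j)$, with $\xi=\eta^3$. Each value is a convex combination of two signs, and we round it to a multiple of $\eta^3$.

Averaging over $i$, and then over $b$ by a Riemann sum of a Lipschitz function, gives
$$\kappa(x,y)=\mathbb E_w\,S\big(\eta\,w\cdot(x-y)\big)\pm O(\eta^3),\qquad S(v)=\int\Lambda(a)\Lambda(a+v)\,da .$$
The function $S$ is nonincreasing in $|v|$, and it satisfies $\frac23-v^2\le S(v)\le\frac23-v^2+|v|^3$.

Four-wise independence gives $\mathbb E(w\cdot v)^2=\|v\|_2^2$ and $\mathbb E|w\cdot v|^3\le3\|v\|_2^3$. For the upper bound on $\kappa$, monotonicity lets us shorten $x-y$ first. So there are an absolute constant $C$ and a dyadic number $\tau_0=\frac23-\eta^2-O(\eta^3)$ such that, for $0\le\gamma\le1$,
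$$\|x-y\|_2\le1\ \Rightarrow\ \kappa\ge\tau_0,\qquad\|x-y\|_2>1+\gamma\ \Rightarrow\ \kappa\le\tau_0-2\gamma\eta^2+C\eta^3. \tag{9}$$
Choose $\eta=\Theta(\epsilon)$ with $C\eta\le\epsilon$. Then (9) gives a sketch for $r'=1+\epsilon$, with $\delta=\epsilon\eta^2/4$ and $M=1/\delta$.

**Exact nets.** Let $r'=1$. Choose a power of two $\gamma=\Theta(\min(1,(\log n)/d))$, small enough that $\gamma\le1/200$ and $e^{336\gamma d}\le n^{c_0/4}$. Choose $\eta=\Theta(\gamma^2)$ with $C\eta\le\gamma^2/4$, and put $\delta=\gamma^2\eta^2/2$.

Conditions 1 and 2 of a sketch follow from (9), the latter with $\gamma$ replaced by $0$. By Lemma 4, there is $M\le\operatorname{poly}(1/\delta)\,n^{c_0/4}$, with $M\ge1/\delta$, such that every separated $B$ with $|B|\ge M$ has a $\gamma$ fraction of its pairs at distance more than $1+\gamma$. For such $B$, (9) gives
$$\mathbb E_{x,y\in B}\,\kappa(x,y)\le\tau_0+\delta/2-4\delta+1/|B|\le\tau_0-2\delta .$$
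This is condition 3. Finally, $\log(1/\delta)=O(\log(2+d/\log n))$, and both $1/\delta$ and $\ell$ are polynomial in $d$ and $\log n$. ∎

## G Proof of Theorem 7

We use the Reed–Solomon construction of [KM20]. Let $A$ and $B$ be an OV instance in dimension $d\ge\log_2n$. Choose a prime $P\in[2d,4d]$ and put $j=\lceil\log n/\log d\rceil\le P/2$.

Label the vectors of $A$ by distinct polynomials over $\mathbb F_P$ of degree less than $j$. Label those of $B$ by distinct monic polynomials of degree $j$, and add to all of these one uniformly random polynomial of degree less than $j$.

Two labels from the same list agree in at most $j-1$ places, and labels from different lists agree in at most $j$ places. For a fixed pair from different lists, the difference is a uniformly random monic polynomial. It has $j$ distinct roots with probability $\binom Pj/P^j\ge j^{-j}$.

Encode a label by $d+1$ copies of the indicator vector of its graph in $\mathbb F_P^2$. Append the original vector, encoded bit by bit as follows:

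- for $A$, use $0\mapsto000$ and $1\mapsto110$;
- for $B$, use $0\mapsto100$ and $1\mapsto001$.

The appended parts of $a\in A$ and $b\in B$ have Hamming distance $d+2\,a\cdot b$. Put $h=2(d+1)(P-j)+d$. An orthogonal pair whose labels agree in $j$ places has Hamming distance $h$. Every other pair of points has Hamming distance at least $h+2$.

For $p\in\{1,2\}$, take $r=(h+1)^{1/p}$ and a power of two $\epsilon=\Theta(d^{-2})$ with $\epsilon\le1/(3h+3)$. Then $(1+\epsilon)r<(h+2)^{1/p}$. So an approximate net contains all $2n$ points exactly when no pair is at Hamming distance $h$.

Amplify the success probability of the net algorithm, and repeat with $O(j^j)$ random labelings. This solves OV in time
$$d^{O(1)}\,j^j\,n^{2-\alpha(\epsilon)} .$$

If $\alpha(\epsilon)\ge a>0$, pad an instance of logarithmic dimension to $d=\lceil(\log n)^{2/a}\rceil$. Then $j^j\le n^{a/2+o(1)}$, which proves the first claim.

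If $d=\lceil2^{(\log n)^{1/3}}\rceil$, then $d^{O(1)}j^j=n^{O(\log\log d/\log d)}$, which proves the second. ∎
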